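# Tight Nonconvex Rates for the Robust Compressed Push-Pull Method with Finite-Level Quantizers and Preset Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust compressed push-pull method (RCPP) of Liao, Li, Pu and Chang drives the average squared gradient norm to zero at the rate $\mathcal O(1/K)$, using compressors with infinitely many outputs. We determine how much of this rate survives when each transmitted entry takes at most $2N+1$ values. The agents share one step-size, and the horizon $K$ and the scaling sequence are fixed in advance. For a class of deterministic entrywise quantizers that includes symmetric nearest-point rounding, and in fixed dimension at least two, the best worst-case rate is $\Theta(K^{-2N/(2N+1)})$ with monotone scaling. With arbitrary scaling it is $\Theta((1+N^{-1}\ln K)/K)$, and a periodic sequence attains it. Three symbols therefore give $K^{-2/3}$ in the first case and $K^{-1}\ln K$ in the second. The upper bounds hold on every directed network admitted by RCPP, and the lower bounds on every such network with doubly stochastic weights. When the consensus error is also counted, the $\mathcal O(1/K)$ rate requires $N=\Omega(\ln K)$ for every compressor, including randomized ones.

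## I. Introduction

We consider $n\ge2$ agents that cooperate over a directed network to solve

$$\min_{x\in\mathbb R^p} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where the smooth, possibly nonconvex function $f_i$ is private to agent $i$.

The RCPP method of Liao, Li, Pu and Chang [1] combines push-pull gradient tracking [2], [3] with the dynamic scaling of [4]. At iteration $k$, an agent divides a difference vector by a preset number $s_k$ and compresses the result. The compressor may make both relative and absolute errors. With geometrically decaying $s_k$, RCPP has the rate $\mathcal O(1/K)$ [1, Theorem 1].

The compression assumption of [1] must hold for inputs of every size, so no compressor with finitely many outputs satisfies it. This excludes the $\{-1,0,1\}$ quantizer used in the experiments of [1]. For related methods, three symbols suffice for linear convergence under strong convexity [5] or the Polyak-Łojasiewicz (PL) condition [6]. Without such a condition, a large gradient can appear at any time, and a preset sequence cannot anticipate it. For saturating compressors in this setting, Wang et al. [7] obtain $\mathcal O(K^{-1/2})$ with a primal-dual method on undirected graphs, and $\mathcal O(K^{-2/3})$ after one uncompressed round. The lower bounds of [8] let an adversary choose the compressor, so they do not limit a well-designed alphabet.

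In this paper, we find how far [1, Theorem 1] extends to alphabets of size $2N+1$. All results concern RCPP with a common step-size, a known horizon and preset scaling. The contributions are as follows.

- **Monotone scaling.** For regular quantizers (Assumption 3), doubly stochastic weights and $2\le p\le K$, no tuning beats the order $(pK)^{1/(2N+1)}/K$. A constant sequence attains this order, even without double stochasticity.
- **Arbitrary scaling.** Under the same conditions, the optimal order is $(1+N^{-1}\ln K)/K$. A periodic sequence attains it, again without double stochasticity. For fixed $N$, the customary decaying sequences thus lose a power of $K$.
- **Arbitrary compressors.** For doubly stochastic weights, and with the consensus error included, the second lower bound holds for every compressor up to a factor $\ln(2+N^{-1}\ln K)$. Hence $\Theta(\ln K)$ symbols per entry are necessary and sufficient for $\mathcal O(1/K)$.

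Table I compares these results with earlier work. Note that [7] treats a whole class of compressors and arbitrary initial points. Our upper bounds use a designed quantizer and a common initial point.

**Table I.** Methods with preset scaling, in fixed dimension.

| Reference | Symbols | Scaling | Function | Rate |
|---|---|---|---|---|
| [5], [6] | 3 | geometric | strongly convex, PL | linear |
| [1] | unbounded | geometric | nonconvex | $\mathcal O(1/K)$ |
| [7] | finite | decaying | nonconvex | $\mathcal O(K^{-2/3})$ after one exact round |
| Theorem 1 | $2N+1$ | best monotone | nonconvex | $\Theta(K^{-2N/(2N+1)})$ |
| Theorem 2 | $2N+1$ | best preset | nonconvex | $\Theta((1+N^{-1}\ln K)/K)$ |

Several ingredients come from earlier work. Geometrically spaced levels are classical in control [9] and appear in optimization in [10], [11]. In particular, [11] uses them to encode the norm of a stochastic gradient with very few bits. Scales that rise and fall appear in [12], where they react to the state. Our upper bound uses a small-gain argument as in [13]. Our lower bounds build functions around prescribed gradient-descent paths, as in [14], and one of them uses a lemma of Goemans [15].

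Section II states the assumptions, and Section III describes the method and the periodic scaling. Section IV gives the results, and Section V concludes. The proofs are in the Appendix.

**Notation.** The rows of $X,Y\in\mathbb R^{n\times p}$ are the agents' iterates $x_i$ and trackers $y_i$, and row $i$ of $\nabla F(X)$ is $\nabla f_i(x_i)$. The all-ones vector is $\mathbf 1$. For a sequence $Z^k$, we write $\partial Z^k=Z^{k+1}-Z^k$. The letter $c$ denotes a positive constant that may change from line to line.

## II. Problem Formulation

### A. Communication graphs and objective functions

We use the network condition of [1].

**Assumption 1.** The nonnegative matrices $R$ and $C$ are supported on a strongly connected digraph, with $R\mathbf 1=\mathbf 1$ and $\mathbf 1^\top C=\mathbf 1^\top$. The graphs of $R$ and $C^\top$ have spanning trees with a common root.

The eigenvalue $1$ of each matrix is then simple. Let $u_R$ be the corresponding left eigenvector of $R$ and $u_C$ the right eigenvector of $C$, each with entries summing to $n$. They are nonnegative and satisfy $u_R^\top u_C>0$ [2]. Put

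$$\bar x^k=\tfrac1n u_R^\top X^k,\qquad \Pi_R=I-\tfrac1n\mathbf 1u_R^\top,\qquad \Pi_C=I-\tfrac1n u_C\mathbf 1^\top .$$

We call the network *balanced* if $R$ and $C$ are doubly stochastic. In that case $\bar x^k$ is the ordinary average.

**Assumption 2.** Each $\nabla f_i$ is $1$-Lipschitz, $\|\nabla f_i(0)\|\le1$, and $f(0)-\inf f\le1$.

A family $(f_i)$ satisfying Assumption 2 is an *instance*. Any smooth problem with known bounds on these three quantities can be rescaled to an instance.

### B. Finite-level compression

**Assumption 3** (regular $N$-level quantizer). The compressor $\mathcal C$ applies a function $q:\mathbb R\to\mathbb R$ to each entry. This function is odd and nondecreasing, takes at most $N\ge1$ positive values, and satisfies $q(z)\le2z$ for $z\ge0$.

Examples are rounding toward zero and nearest-point rounding with symmetric ties, onto any symmetric set of $2N+1$ numbers. Theorem 3 needs only the following weaker condition.

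**Assumption 4.** The first entry of every output of $\mathcal C$ lies in a fixed set of at most $2N+1$ numbers. The compressor may be randomized and may have memory.

## III. RCPP with Periodic Scaling

### A. The robust compressed push-pull method

Start from $X^0=H_x^0=H_y^0=0$ and $Y^0=\nabla F(0)$. With a common step-size $\lambda$, Algorithm 1 of [1] is equivalent to

$$\begin{aligned}
\widetilde X^k&=X^k-\lambda Y^k, & X^{k+1}&=\widetilde X^k-\gamma_x(I-R)\widehat X^k,\\
\widetilde Y^k&=Y^k+\nabla F(X^{k+1})-\nabla F(X^k), & Y^{k+1}&=\widetilde Y^k-\gamma_y(I-C)\widehat Y^k.
\end{aligned}\tag{2}$$

The estimate $\widehat X^k$ is produced row by row through

$$Q_x^k=s_k\,\mathcal C\big((\widetilde X^k-H_x^k)/s_k\big),\qquad \widehat X^k=H_x^k+Q_x^k,\qquad H_x^{k+1}=H_x^k+\alpha_xQ_x^k.\tag{3}$$

The estimate $\widehat Y^k$ is produced in the same way. We call $Q_x^k$ and $Q_y^k$ the *messages*. For any messages, $\mathbf 1^\top Y^k=\mathbf 1^\top\nabla F(X^k)$.

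A *design* consists of $\mathcal C$, positive numbers $s_0,\dots,s_{K-1}$, a step-size $\lambda>0$, and $\alpha_x,\alpha_y,\gamma_x,\gamma_y\in(0,1]$. It may depend on $K,N,p,R,C$, but not on the instance. We measure it by

$$\mathcal G=\sum_{k=0}^{K-1}\|\nabla f(\bar x^k)\|^2,\qquad \mathcal D=\sum_{k=0}^{K-1}\|\Pi_RX^k\|_F^2 .$$

Theorem 1 of [1] bounds $\mathbb E[\mathcal G]/K$, and Lemma 5 of [1] also controls $\mathbb E[\mathcal D]/K$. The rate $\mathcal O(1/K)$ means that these sums are bounded independently of $K$.

### B. Proposed periodic scaling

Fix a real ratio $b\ge2$ and an integer period $m\ge1$, and put $\tau=bm$ and $\eta=\sqrt{\tau/(pK)}$. We use

$$\begin{gathered}
q=\text{rounding toward zero onto }\{0,\pm1,\pm b^m,\dots,\pm b^{(N-1)m}\},\qquad s_k=\eta\, b^{\,k\bmod m},\\
\alpha_x=\alpha_y=1,\qquad \gamma_x=\gamma_y=\gamma:=\kappa/\tau,\qquad \lambda=\kappa\gamma,
\end{gathered}\tag{4}$$

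where $\kappa$ is a small constant depending on the network. Any $m$ consecutive iterations offer all the levels $\eta b^j$ with $0\le j<Nm$. The quantizer may saturate or output zero in most iterations. The analysis only needs one level of the right size in each period.

## IV. Convergence Analysis

Assumption 1 holds throughout this section.

### A. Key auxiliary results

The first lemma gives both upper bounds.

**Lemma 1.** There are constants $\kappa,c_*,c>0$, depending only on $R$ and $C$, with the following property. If $\tau b^{2Nm}\ge c_*^2pK$, then design (4) satisfies $\mathcal G+\mathcal D\le c\tau$ on every instance.

*Proof.* See Appendix A. ∎

The second lemma rules out extreme step-sizes.

**Lemma 2.** Fix a design on a balanced network.

1. On some instance, every realization satisfies $\mathcal G\ge\frac14$ and $\mathcal G\ge\frac14\min\{K,2/\lambda\}$.
2. Under Assumption 3, if $\lambda\ge2$, then some instance has $\mathcal G\ge K$.

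*Proof.* See Appendix B. ∎

Under Assumption 3, write $q_k(z)=s_kq(z/s_k)$. The positive discontinuities of $q_k$ are its *thresholds*, and there are at most $N$ of them. For $0\le\theta<S$,

$$\text{if $q_k$ has no threshold in }(\theta,S],\text{ then it is constant and at most $2\theta$ there.}\tag{5}$$

A *window* is a set of consecutive iterations in $\{0,\dots,K-1\}$. Given $\varepsilon>0$, a window $I$ is *quiet at scale* $S$ if

$$\text{each }q_k,\ k\in I,\text{ is constant on }[\varepsilon S,S],\qquad\text{and}\qquad\sum_{k\in I}q_k(S)\le\varepsilon S.$$

The next lemma is the main construction. In quiet windows, the agents can move apart and come back together while sending identical messages. The consensus terms in (2) then vanish, and a large gradient can be placed between the agents' paths.

**Lemma 3.** There are absolute constants $\varepsilon\in(0,1/7]$ and $c>0$ with the following property. Consider a balanced network and a design satisfying Assumption 3 with $\lambda<2$. Let $U>0$, and let $T,W,P$ be positive integers with

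$$\lambda T\ge1/\varepsilon,\qquad P\le p/2,\qquad PWU^2\le\varepsilon\lambda T.\tag{6}$$

Suppose that, among $W$ consecutive windows of length $T$, at least half are quiet at both scales $U$ and $U/(\lambda T)$. Then some instance has $\mathcal G\ge c\,PWTU^2$.

*Proof.* See Appendix C. ∎

From now on, $\varepsilon$ is the constant of Lemma 3.

### B. Monotone scaling: a polynomial loss

**Theorem 1.** Let $2\le p\le K$ and $N\ge1$.

1. Some design with a regular $N$-level quantizer and constant $s_k$ satisfies $\mathcal G+\mathcal D\le c_1(pK)^{1/(2N+1)}$ on every instance.
2. On a balanced network, every design with a regular $N$-level quantizer and monotone $s_k$ has an instance with $\mathcal G\ge c_2(pK)^{1/(2N+1)}$.

Here $c_1$ depends only on $R$ and $C$, and $c_2>0$ is absolute.

*Proof.* See Appendix D. ∎

**Remark 1.** For rounding onto $\{-1,0,1\}$ with the geometric scaling of [1], Part 2 gives $\mathcal G/K=\Omega(K^{-2/3})$. The guarantee of [1] therefore cannot be extended to this quantizer. The optimal quantizer in Part 1 has absolute error near zero and relative error elsewhere in its range, which supports the mixed error model of [1].

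### C. Arbitrary scaling: a logarithmic loss

**Theorem 2.** Let $2\le p\le K$ and $N\ge1$.

1. Some design with a regular $N$-level quantizer and periodic $s_k$ satisfies $\mathcal G+\mathcal D\le c_1(1+N^{-1}\ln K)$ on every instance.
2. On a balanced network, every design with a regular $N$-level quantizer has an instance with $\mathcal G\ge c_2(1+N^{-1}\ln K)$.

Here $c_1$ depends only on $R$ and $C$, and $c_2>0$ is absolute.

*Proof.* See Appendix E. ∎

### D. General compressors: the necessary alphabet size

**Theorem 3.** Let the network be balanced, let $p\ge1$, and put $\rho=N^{-1}\ln K$. Every design satisfying Assumption 4 has an instance on which every realization satisfies

$$\mathcal G+\mathcal D\ge \frac{c\,\rho}{\ln(2+\rho)}.$$

If $s_k=s_0a^k$ for some $a\in(0,1]$, the right-hand side can be replaced by $cK^{c/N}$. The constant $c>0$ depends only on $n$.

*Proof.* See Appendix F. ∎

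**Remark 2.** On a fixed balanced network with $2\le p\le K$, Theorems 2 and 3 show that $\mathcal G+\mathcal D=\mathcal O(1)$ is achievable if and only if $N=\Omega(\ln K)$. With a fixed-length code for each entry, the threshold is $\log_2\ln K\pm\mathcal O(1)$ bits.

**Remark 3.** Theorem 3 counts the consensus error, and it is a factor $\ln(2+\rho)$ below the upper bound. We do not know whether that factor can be removed. None of our lower bounds concerns the best iterate, uncoordinated step-sizes, scaling that reacts to past messages, or other algorithms.

## V. Conclusions

For RCPP with a common step-size, preset scaling and regular quantizers on a fixed balanced network, we have found the worst-case nonconvex rate up to constants when $2\le p\le K$. A fixed alphabet costs a power of $K$ under monotone scaling. Periodic scaling reduces the cost to a logarithm, and no preset sequence removes it. The optimal dependence on the network remains open.

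## Appendix

Under Assumption 3, each entry of (3) is a scalar *encoder* with an input signal $\xi^k$:

$$h^0=0,\qquad Q^k=q_k(\xi^k-h^k),\qquad h^{k+1}=h^k+\alpha Q^k.\tag{7}$$

### A. Proof of Lemma 1

We first show that the encoder contracts its error over each period.

**Lemma 4.** Run (7) with design (4). Put $e^k=\xi^k-h^{k+1}$, $d^0=|\xi^0|$, and $d^k=|\xi^k-\xi^{k-1}|$ for $k\ge1$. If $|e^k|\le2\eta b^{Nm}$ for all $k<t$, then for all $k\le t$,

$$|e^k|\le2\eta+\sum_{j=0}^k\mu_{k-j}d^j,\qquad \mu_j:=\Big(1-\frac1{2b}\Big)^{\lfloor j/m\rfloor}.\tag{8}$$

Moreover, $\sum_{j\ge0}\mu_j^2\le\sum_{j\ge0}\mu_j=2\tau$.

*Proof.* Let $z^k=\xi^k-h^k$ and $e^{-1}=0$. Rounding toward zero gives

$$|e^k|=|z^k|-|Q^k|,\qquad |z^k|\le|e^{k-1}|+d^k.$$

This proves (8) for $k<m$. For $m\le k\le t$, put $e=|e^{k-m}|$ and $\Delta=d^{k-m+1}+\dots+d^k$. We always have $|e^k|\le e+\Delta$.

Suppose that $e\ge2\eta$. Since $e/2\le\eta b^{Nm}$, some level $\ell=\eta b^j$ with $0\le j<Nm$ lies in $[e/(2b),e/2]$. It is offered at some iteration $l\in(k-m,k]$. If $|z^l|\ge\ell$, then $|Q^l|\ge\ell$. Otherwise $|e^l|<\ell\le e-\ell$. In both cases $|e^k|\le e-\ell+\Delta$.

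Therefore, whether or not $e\ge2\eta$,

$$(|e^k|-2\eta)_+\le\Big(1-\frac1{2b}\Big)(|e^{k-m}|-2\eta)_++\Delta.$$

Iterating proves (8). The last claim follows from a geometric series. ∎

In the rest of this subsection, $c$ depends only on $R$ and $C$. Put

$$E_x^k=\widetilde X^k-\widehat X^k,\qquad E_y^k=\widetilde Y^k-\widehat Y^k,\qquad D^k=\nabla F(X^{k+1})-\nabla F(X^k).$$

We prove by induction on $t<K$ that all entries of $E_x^t$ and $E_y^t$ have modulus at most $2\eta b^{Nm}$. Assume this for all earlier times. Write $\|Z\|_t=(\sum_{k=0}^t\|Z^k\|_F^2)^{1/2}$ and define

$$\begin{gathered}
\mathsf x=\|\Pi_RX\|_t,\quad \mathsf y=\|\Pi_CY\|_t,\quad \mathsf w=\|Y\|_t,\quad \mathsf g=\|\nabla f(\bar x)\|_t,\\
\mathsf v=\gamma^{-1}\|\partial X\|_t,\quad \mathsf e_x=\|E_x\|_t,\quad \mathsf e_y=\|E_y\|_t.
\end{gathered}$$

Let $\Sigma$ be the sum of these seven finite numbers.

*1) Compression errors.* From (2),

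$$\partial\widetilde X^k=\partial X^k-\lambda\,\partial Y^k,\qquad \partial\widetilde Y^k=D^{k+1}-\gamma(I-C)(\Pi_CY^k+D^k-E_y^k).$$

Since $\|D^k\|_F\le\|\partial X^k\|_F$, it follows that

$$\mathsf u:=\|\partial\widetilde X\|_{t-1}+\|\partial\widetilde Y\|_{t-1}\le c\gamma\Sigma.\tag{9}$$

Also $\|\widehat X^0\|_F\le\|\widetilde X^0\|_F\le c$, so $\widetilde Y^0=\nabla F(X^1)$ has norm at most $c$. Apply (8) to every entry and use Young's convolution inequality. Since $\eta\sqrt{pK}=\sqrt\tau$, we obtain

$$\mathsf e_x+\mathsf e_y\le c(\sqrt\tau+\tau\mathsf u)\le c(\sqrt\tau+\kappa\Sigma).\tag{10}$$

*2) Consensus and tracking errors.* Let $R_\gamma=I-\gamma(I-R)$ and $C_\gamma=I-\gamma(I-C)$. Then

$$\begin{aligned}
X^{k+1}&=R_\gamma(X^k-\lambda Y^k)+\gamma(I-R)E_x^k,\\
Y^{k+1}&=C_\gamma(Y^k+D^k)+\gamma(I-C)E_y^k.
\end{aligned}$$

On the range of $\Pi_R$, the matrix $R_{1/2}$ has spectral radius below one, so it is a strict contraction in some norm. For $\gamma\le1/2$, the identity $R_\gamma=(1-2\gamma)I+2\gamma R_{1/2}$ then gives $\|R_\gamma^j\Pi_R\|\le c(1-\gamma/c)^j$. The same bound holds for $C_\gamma^j\Pi_C$.

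Young's inequality now bounds $\mathsf x$ and $\mathsf y$. Subtracting $X^k$ from the first recursion bounds $\mathsf v$ by $c(\mathsf x+\kappa\mathsf w+\mathsf e_x)$. Together,

$$\mathsf x+\mathsf v\le c(\kappa\mathsf w+\mathsf e_x),\qquad \mathsf y\le c(\gamma^{-1/2}+\mathsf v+\mathsf e_y).\tag{11}$$

*3) Descent.* The identity $Y^k=\Pi_CY^k+\frac1nu_C\mathbf 1^\top\nabla F(X^k)$ gives $\mathsf w\le c(\mathsf x+\mathsf y+\mathsf g)$. With $M=u_R^\top u_C/n$, it also gives

$$\bar x^{k+1}=\bar x^k-M\lambda\big(\nabla f(\bar x^k)+\zeta^k\big),\qquad \|\zeta^k\|\le c\big(\|\Pi_RX^k\|_F+\|\Pi_CY^k\|_F\big).$$

For $M\lambda\le1$, smoothness implies

$$f(\bar x^{k+1})\le f(\bar x^k)-\tfrac{M\lambda}2\|\nabla f(\bar x^k)\|^2+\tfrac{M\lambda}2\|\zeta^k\|^2.$$

Summing and using Assumption 2, we get

$$\mathsf g+\mathsf w\le c(\lambda^{-1/2}+\mathsf x+\mathsf y).\tag{12}$$

*4) Closing the induction.* Substituting (10) into (11), and then (11) into (12), yields $\Sigma\le c(\lambda^{-1/2}+\kappa\Sigma)$. Fix $\kappa\le\min\{1,1/M\}$ so small that $c\kappa\le1/2$. Then $\Sigma\le c\sqrt\tau$, and (9) gives $\mathsf u\le c/\sqrt\tau$.

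By (8) and the Cauchy–Schwarz inequality, each entry of $E_x^t$ and $E_y^t$ has modulus at most

$$2\eta+c+\sqrt{2\tau}\,\mathsf u\le2\eta+c_*.$$

This defines $c_*$ in terms of $R$ and $C$ only. The hypothesis of Lemma 1 says that $c_*\le\eta b^{Nm}$, and $2\eta\le\eta b^{Nm}$ because $b\ge2$. The induction is complete. At $t=K-1$ we obtain $\mathcal G+\mathcal D\le\Sigma^2\le c\tau$. ∎

### B. Proof of Lemma 2

Let all agents hold the same function $\phi$ of the first coordinate.

For Part 1, let $\phi'$ equal $-1/2$ on $(-\infty,1]$, equal $0$ on $[3/2,\infty)$, and be linear in between. This is an instance. On a balanced network,

$$\bar x^{k+1}=\bar x^k-\frac\lambda n\sum_i\nabla f_i(x_i^k).\tag{13}$$

The first coordinate of $\bar x^k$ is therefore at most $k\lambda/2$. Hence $\|\nabla f(\bar x^k)\|=1/2$ for $0\le k\le2/\lambda$.

For Part 2, take $\phi(z)=(z-1)^2/2$. The agents remain identical and perform gradient descent. Thus $\|\nabla f(\bar x^k)\|=|1-\lambda|^k\ge1$. ∎

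### C. Proof of Lemma 3

*1) Fixed profiles.* We choose the following objects once and for all.

- A smooth function $A$ is supported in $[0.1,0.9]$ and satisfies $|A|,|A'|\le1/8$. At three points $\omega_1,\omega_2,\omega_3\in(0.2,0.8)$, the values of $A$ differ pairwise by at least $10\delta>0$, and so do the values of $A'$. A small multiple of $t^2$ times a cutoff will do. Note that $\delta\le1/40$.
- A number $r\in(0,0.01)$ is so small that $A$ and $A'$ stay within $\delta$ of their values at $\omega_j$ on $[\omega_j-3r,\omega_j+3r]$.
- A smooth function $B$ is supported in $[-2r,2r]$, satisfies $|B|,|B'|\le\delta$, and equals a constant $\beta>0$ on $[-r,r]$.
- A smooth function $\psi\ge0$ has compact support in $(-r,r)\times(-\beta,\beta)$. Its derivative in the second variable equals a constant $\chi>0$ at $(t,0)$ for $|t|\le r/2$. We scale $\psi$ so that each map $(t,w)\mapsto\psi(t-\omega_j,w-A(t))$ has Hessian norm at most $1/4$.

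The constant $\varepsilon$ will be small in terms of these objects. Since $T>1/(2\varepsilon)$, we may assume that $T\ge1/r$ and $\varepsilon\le\min\{\delta,\chi/2\}$.

Put $V=U/(\lambda T)\le\varepsilon U$. Let the windows start at iteration $k_0$, number them $l=0,\dots,W-1$, and write $t^k=(k-k_0)/T$. Let $\mathcal L$ index the windows that are quiet at both $U$ and $V$. For each $l\in\mathcal L$ we will choose $\vartheta_l\in\{l+\omega_1,l+\omega_2,l+\omega_3\}$. For $\sigma\in\{-1,0,1\}$, define

$$A_\sigma(t)=\sum_{l\in\mathcal L}\big(A(t-l)+\sigma B(t-\vartheta_l)\big),\qquad \Gamma_\sigma(t)=-T\big(A_\sigma(t+1/T)-A_\sigma(t)\big).$$

Both functions are bounded by $1/4$ and vanish outside $(0,W)$. They satisfy

$$UA_\sigma(t^{k+1})=UA_\sigma(t^k)-\lambda V\Gamma_\sigma(t^k).\tag{14}$$

*2) Identical messages.* Feed (7) with $\xi^k=UA_\sigma(t^{k+1})$ and $\alpha=\alpha_x$. Separately, feed it with $\xi^k=V\Gamma_\sigma(t^{k+1})$ and $\alpha=\alpha_y$. We claim that the points $\vartheta_l$ can be chosen so that neither message sequence depends on $\sigma$.

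Write $S=U$ for the first encoder and $S=V$ for the second. Each signal is bounded by $S/4$ and vanishes at iterations outside the windows in $\mathcal L$.

First run the encoders with $\sigma=0$, which does not involve the points $\vartheta_l$. We show by induction that $|h^k|\le S/2$.

- Outside the windows in $\mathcal L$, we have $h^{k+1}=h^k-\alpha q_k(h^k)$. Assumption 3 gives $|h^{k+1}|\le|h^k|$.
- Inside such a window, $|\xi^k-h^k|\le S$, so $|Q^k|\le q_k(S)\le S/4$. If $|h^k|\le S/4$, then $|h^{k+1}|\le S/2$. Otherwise $Q^kh^k\le0$, so $|h^{k+1}|\le|h^k|$.

By quietness, $h^k$ then moves by at most $\varepsilon S\le\delta S$ during each window in $\mathcal L$.

Let $h_x$ and $h_y$ be the two states at the start of window $l\in\mathcal L$. Each of the inequalities

$$|A(\omega_j)-h_x/U|<5\delta,\qquad |-A'(\omega_j)-h_y/V|<5\delta$$

holds for at most one $j$. Choose a $j$ for which both fail, and set $\vartheta_l=l+\omega_j$.

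Now suppose that the messages before iteration $k$ do not depend on $\sigma$. Then neither does $h^k$. If $\xi^k$ does not depend on $\sigma$, there is nothing to prove. Otherwise, $t^{k+1}$ and $t^{k+2}$ both lie within $3r$ of some $\vartheta_l$, and $k$ belongs to window $l$.

For every $\sigma$, the number $\xi^k/S$ is then within $2\delta$ of $A(\omega_j)$ in the first encoder. By the mean value theorem, it is within $2\delta$ of $-A'(\omega_j)$ in the second. The three values of $\xi^k-h^k$ therefore have the same sign, and their moduli lie in $[2\delta S,S]\subset[\varepsilon S,S]$. Since $q_k$ is odd and is constant on this interval, the three messages agree. This proves the claim.

*3) Functions that generate these signals.* We use two variables $(v,u)$, of which $v$ acts as a clock. Put

$$g_0=V(1+\lambda/4)^{-k_0},\qquad v_0=4(V-g_0),\qquad v_1=v_0+WU.$$

Define a continuous function $g$ by

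$$g(v)=\begin{cases}g_0,&v\le0,\\ g_0+v/4,&0\le v\le v_0,\\ V,&v_0\le v\le v_1,\\ (V-(v-v_1)/4)_+,&v\ge v_1.\end{cases}$$

Consider $v^0=0$ and $v^{k+1}=v^k+\lambda g(v^k)$. For $k\le k_0$ we have $g(v^k)=g_0(1+\lambda/4)^k$ and $v^k\le v_0$. For $k_0\le k\le k_0+WT$ we have $v^k=v_0+Ut^k$.

With $t=(v-v_0)/U$ and $w=u/U$, define

$$\begin{aligned}
\phi_\sigma(v,u)={}&-\int_0^vg+UV\Big[\Gamma_\sigma(t)\sin\big(w-A_\sigma(t)\big)+\int_0^t\Gamma_\sigma A_\sigma'\Big]\\
&+\sigma^2U^2\sum_{l\in\mathcal L}\psi\big(t-\vartheta_l,\,w-A_0(t)\big).
\end{aligned}\tag{15}$$

On the curve $w=A_\sigma(t)$, the bracket has $t$-derivative $0$ and $w$-derivative $\Gamma_\sigma(t)$. The last term vanishes near this curve, because $w-A_0(t)=\pm\beta$ there whenever $\sigma=\pm1$ and $|t-\vartheta_l|\le r$. Hence on the curve,

$$\nabla\phi_\sigma=\big(-g(v),\,V\Gamma_\sigma(t)\big).$$

By (14), gradient descent on $\phi_\sigma$ from the origin has the iterates $(v^k,UA_\sigma(t^k))$ for all $k\le k_0+WT$. For $k\le k_0$, this uses that $A_\sigma$ and $\Gamma_\sigma$ vanish on $(-\infty,0]$.

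The first and last terms of (15) have $\frac14$-Lipschitz gradients. The second derivatives of the bracket in $(t,w)$ are bounded by an absolute constant, so the middle term has Hessian norm at most $cV/U\le c\varepsilon$. Thus $\nabla\phi_\sigma$ is $1$-Lipschitz for small $\varepsilon$. Moreover, $\phi_\sigma(0)=0$, $\|\nabla\phi_\sigma(0)\|^2=g_0^2\le WUV$, and

$$\inf\phi_\sigma\ge-(4V^2+WUV)-UV(1+W)\ge-7WUV.$$

Give $\lfloor n/2\rfloor$ agents the sign $\sigma_i=1$ and $\lfloor n/2\rfloor$ agents the sign $\sigma_i=-1$. If an agent remains, give it $\sigma_i=0$. Let $f_i$ be the sum of $P$ copies of $\phi_{\sigma_i}$ on disjoint pairs of coordinates. By (6), $PWUV\le\varepsilon\le1/7$, so this is an instance.

*4) The run of RCPP.* Suppose that all agents have sent the same messages so far. Then their estimates in (3) agree, and the consensus terms in (2) vanish because the network is balanced. Each agent thus performs gradient descent on its own function, and its tracker equals its own gradient.

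In the clock coordinates, all agents have the same signals. In the $u$-coordinates, the signals are those of Step 2. The next messages therefore agree as well. By induction, this continues throughout the $W$ windows.

Since $\sum_i\sigma_i=0$, each of the $P$ pairs of coordinates of $\bar x^k$ equals $(v^k,UA_0(t^k))$. At least $2/3$ of the agents have $\sigma_i^2=1$. So if $|t^k-\vartheta_l|\le r/2$ for some $l\in\mathcal L$, each of the $P$ derivatives of $f$ in a $u$-coordinate at $\bar x^k$ is at least

$$\tfrac23\chi U-\tfrac14V\ge\tfrac12\chi U.$$

Each of at least $W/2$ windows contains at least $rT/2$ such iterations. Hence $\mathcal G\ge r\chi^2PWTU^2/16$. ∎

### D. Proof of Theorem 1

For Part 1, apply Lemma 1 with $m=1$ and $b=\max\{2,(c_*^2pK)^{1/(2N+1)}\}$.

For Part 2, put $b=\frac13(pK)^{1/(2N+1)}\le K$. We must find an instance with $\mathcal G\ge cb$. By Lemma 2, we may assume that $\lambda<2$ and $\lambda b\ge8\varepsilon^{-3}$. In particular $b\ge9$. Set $T=\lfloor\sqrt{\varepsilon b/(2\lambda)}\rfloor$. Then

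$$\lambda T\ge1/\varepsilon,\qquad \varepsilon b/8\le\lambda T^2\le\varepsilon b/2,\qquad T\le b.\tag{16}$$

Cut $(0,\infty)$ at the points $b^{-N},\dots,b^{-1},1$. This gives $N+1$ bounded zones, each closed on the right, and one unbounded zone. Since $s_k$ is monotone, each threshold changes zone at most $N+1$ times. As $N(N+1)+1\le3N^2$, there is a run of $D\ge K/(3N^2)$ iterations during which no threshold changes zone. From $K^2\ge b^{2N+1}$ and $b^{N-1/2}\ge3N^2$, we get $D\ge b\ge T$.

There are at most $N$ thresholds, so one bounded zone contains none during this run. Let $U\in[b^{-N},1]$ be its right endpoint. By (5), each $q_k$ in the run is constant and at most $2U/b$ on $(U/b,U]$. For $S\in\{U,U/(\lambda T)\}$, (16) gives $\varepsilon S\ge2TU/b$. Every window of length $T$ in the run is therefore quiet at both scales.

The pair $(P,W)=(1,1)$ satisfies (6). Increase $P$ or $W$ by one at a time, toward $(\lfloor p/2\rfloor,\lfloor D/T\rfloor)$. Each step at most doubles $PW$.

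If (6) fails at some step, then the preceding pair has $PWU^2\ge\varepsilon\lambda T/2$. Lemma 3 gives $\mathcal G\ge c\lambda T^2\ge cb$.

Otherwise, Lemma 3 applies to the final pair and gives

$$\mathcal G\ge c\,pDU^2\ge\frac{c\,pK}{N^2b^{2N}}=\frac{c\,3^{2N+1}}{N^2}\,b\ge cb.\qquad∎$$

### E. Proof of Theorem 2

For Part 1, apply Lemma 1 with $b=2$ and $m=\max\{1,\lceil\log_2(c_*^2pK)/(2N)\rceil\}$, and use $p\le K$.

For Part 2, put $T=\lfloor\varepsilon\ln K/(64N)\rfloor\le\sqrt K$. By Lemma 2, we may assume that $T\ge1$, $\lambda<2$ and $\lambda T\ge1/\varepsilon$. It suffices to find an instance with $\mathcal G\ge cT$.

Let $J$ be the largest integer with $4^JT\le K$. Then $J+1\ge\frac14\ln K$. Divide the first $4^JT$ iterations into $4^J$ windows of length $T$, and put $U_j=2^{-j}\sqrt{\varepsilon\lambda T}$ for $0\le j\le J$.

For a window $I$ and a scale $S$, define

$$\Lambda(I,S)=\sum_{k\in I}\ \sum_{\substack{\theta\text{ a threshold of }q_k\\ \theta\le S}}\frac\theta S.$$

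Suppose that $\Lambda(I,S)<\varepsilon/2$. Then no threshold lies in $[\varepsilon S/2,S]$. Apply (5) with the largest threshold below $S$, or with $0$ if there is none. This gives $\sum_{k\in I}q_k(S)\le2S\Lambda(I,S)$, so $I$ is quiet at scale $S$.

As $S$ ranges over a geometric progression of ratio $2$, each threshold contributes at most $2$ to $\sum_S\Lambda(I,S)$. This sum is therefore at most $2NT$, and $I$ fails to be quiet at no more than $4NT/\varepsilon$ of these scales.

Apply this to the progressions $U_j$ and $U_j/(\lambda T)$. Since $8NT/\varepsilon\le(J+1)/2$, every window is quiet at both scales for at least half of the indices $j$. Hence, for some $j$, at least half of the windows are quiet at both scales.

Split the windows into consecutive groups of $W=4^j$. In some group, at least half are quiet at both scales. Since $WU_j^2=\varepsilon\lambda T$, Lemma 3 with $P=1$ gives $\mathcal G\ge c\varepsilon\lambda T^2\ge cT$. ∎

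### F. Proof of Theorem 3

We need a sparse form of Goemans' lemma [15], which follows from the usual argument.

**Lemma 5.** Let $M$ be the Minkowski sum of $t$ finite sets of reals whose sizes total $d$. The nonzero moduli of the elements of $M$ meet at most $2d\log_2(3t)$ intervals $[2^i,2^{i+1})$, $i\in\mathbb Z$.

*Proof.* Suppose that they meet $S\ge1$ intervals. Taking every second one gives moduli $z_1,\dots,z_\ell>0$ with $\ell\ge S/2$ and $z_{i+1}\ge2z_i$. Let $w\in\mathbb R^d_{\ge0}$ list the moduli of the elements of the $t$ sets. Then $z_i=y_i^\top w$ for some $y_i\in\{0,\pm1\}^d$ with $\|y_i\|_1\le t$.

The polyhedron

$$\{w'\ge0:\ y_1^\top w'=1,\ \ (y_{i+1}-2y_i)^\top w'\ge0\text{ for }1\le i<\ell\}$$

contains $w/z_1$, so it has a vertex $w^*$. The constraint rows are integral and have $\ell_1$-norm at most $3t$. By Cramer's rule, $\|w^*\|_\infty\le(3t)^{d-1}$. Thus $2^{\ell-1}\le y_\ell^\top w^*\le t(3t)^{d-1}$, which gives $\ell\le d\log_2(3t)$. ∎

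Our functions depend only on the first coordinate, and all variables below refer to that coordinate. Constants depend only on $n$.

*1) An agent with no objective moves on few scales.* We will take $f_2=\dots=f_n=0$. Then (2) gives

$$\partial^3x_n^k=\lambda\gamma_y\big[(I-C)\partial\widehat Y^k\big]_n-\gamma_x\big[(I-R)\partial^2\widehat X^k\big]_n.$$

By (3), $\partial\widehat X^k=Q_x^{k+1}-(1-\alpha_x)Q_x^k$, and similarly for $\widehat Y$. So $\partial^3x_n^k$ is a fixed linear combination of $5n$ messages. It lies in a set $M_k$ that depends only on the design and is a sum of $5n$ sets of size at most $2N+1$.

By Lemma 5, the nonzero moduli in $M_k$ are covered by at most $S$ intervals of the form $[z,2z)$, where $S\le cN$. For geometric scaling, we can take $M_k=a^kM_0$. To define the last two sets, we extend $s_k$ by two terms, geometrically in that case.

*2) Choosing a scale and a time span.* For a small constant $c_0$, put $T=\lfloor c_0\rho/\ln(2+\rho)\rfloor$ for the general bound and $T=\lfloor K^{c_0/N}\rfloor$ for the geometric one. In both cases $T\le K^{1/8}$. By Lemma 2, we may assume that $\lambda T\ge n$ and that $T$, and hence $K$, exceeds any fixed constant. It suffices to prove $\mathcal G+\mathcal D\ge cT$.

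Let $B$ be the largest power of four with $K_0:=21TB\le K$. Divide the first $K_0$ iterations into $B$ windows of length $21T$. Put $J=\lfloor\frac18\log_2K\rfloor$, so that $4^J\le B$ for large $K$. Define

$$\nu_j=2^j\sqrt{\lambda/(12K_0)},\qquad Z_j=\big[10^{-3}\nu_jT^{-2},\ 3\nu_jT^{3/2}\big].$$

For $1\le j\le J$, call the pair $(I,j)$ *bad* if, for some $k$ in the window $I$, an element of $M_k$ has modulus in $Z_j$. An interval $[z,2z)$ meets $Z_j$ for at most $H=18\log_2T$ indices $j$. We claim that there are at most $BJ/2$ bad pairs when $c_0$ is small.

- For general scaling, their number is at most $21TSH\cdot B$, and $21TSH\le J/2$.
- For geometric scaling, each of the $S$ covering intervals moves monotonically with $k$. It therefore meets $Z_j$ during $n_j$ consecutive iterations, where $\sum_jn_j\le HK_0$. These iterations touch at most $n_j/(21T)+2$ windows. The number of bad pairs is thus at most $S(HB+2J)$. This is at most $BJ/2$, because $SH\le J/4$ and $8S\le B$.

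Hence, for some $j$, at least half of the windows are not bad. Split the windows into $4^j$ equal consecutive groups. In one group, at least half are not bad. This group is a span $[k_0,k_0+D)$ with $D=K_04^{-j}\ge K^{3/4}/4$.

Write $\nu=\nu_j$. We have $\sqrt T/\nu_0\le\sqrt{12}\,K^{5/8}$ and $\nu T/\nu_0\le K^{1/4}$. So for large $K$,

$$\nu^2D=\nu_0^2K_0=\lambda/12,\qquad 2\sqrt T+\nu T\le\nu_0D,\qquad nT\le D.\tag{17}$$

*3) The instance.* Let $\varphi$ be $10$-periodic, equal to $1$ on $[0,4]$, equal to $2$ on $[5,9]$, and linear on $[4,5]$ and $[9,10]$. Put $a_0=\nu_0k_0-\sqrt T$ and $a_1=a_0+5\nu D$. Define a continuous velocity $v(x)$ as follows.

- It equals $\nu_0$ for $x\le a_0-\nu T$ and rises linearly to $\nu$ at $a_0$.
- It equals $\nu\varphi((x-a_0)/(\nu T))$ on $[a_0,a_1]$.
- After $a_1$, it falls with slope $-1/T$ to zero and stays there.

Set $f_1(x)=-\frac n\lambda\int_0^xv$. Since $v$ is $\frac1T$-Lipschitz and $\lambda T\ge n$, the derivative $f_1'$ is $1$-Lipschitz. By (17), $|f_1'(0)|\le2n\nu/\lambda\le1$, and

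$$f(0)-\inf f\le\lambda^{-1}\big(\nu_0^2K_0+2\nu(5\nu D+3\nu T)\big)\le1.$$

So this is an instance. By (13), $\bar x^{k+1}=\bar x^k+v(x_1^k)$.

Fix any realization. We may assume that $\mathcal D\le T$, so $|x_1^k-\bar x^k|\le\sqrt T$ for $k<K$. Then $\bar x^k=\nu_0k$ up to the first time $k_1$ at which it exceeds $a_0-\nu T-\sqrt T$. By (17), $k_0-D\le k_1\le k_0$.

Since $v\le2\nu$, every $k<k_0+D$ has $\bar x^k\le\nu_0k_0+4\nu D$, and hence $x_1^k\le a_1$. At these times $v(x_1^k)\ge\nu_0$, so $\bar x^k\ge\nu_0k$. Therefore $x_1^k\in[a_0,a_1]$ throughout the span.

*4) Disagreement in one window.* We claim that each window $I$ of the span that is not bad contributes at least $10^{-6}\nu^2T^3$ to $\mathcal D$. Suppose that one contributes less.

For $k,k+3\in I$, we have $|\partial^3\bar x^k|\le2\nu$, because the increments of $\bar x$ lie in $[\nu,2\nu]$. Hence

$$|\partial^3x_n^k|\le2\nu+8\cdot10^{-3}\nu T^{3/2}<3\nu T^{3/2}.$$

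Since the window is not bad, it follows that $|\partial^3x_n^k|<10^{-3}\nu T^{-2}$. A third difference with lag $T$ is a sum of $T^3$ such terms, so it has modulus below $10^{-3}\nu T$.

Split $I$ into its $T$ residue classes modulo $T$. On one class $l_0<\dots<l_{20}$, we have $|x_n^{l_i}-\bar x^{l_i}|\le10^{-3}\nu T$ for all $i$. Define the block velocities

$$w_i=\frac{\bar x^{l_{i+1}}-\bar x^{l_i}}{\nu T}\in[1,2],\qquad 0\le i\le19.$$

The two preceding estimates give

$$|w_{i+2}-2w_{i+1}+w_i|\le9\cdot10^{-3}.\tag{18}$$

On the other hand, put $z^k=(\bar x^k-a_0)/(\nu T)$. Since $\varphi$ is $1$-Lipschitz, $w_i$ differs from the average of $\varphi(z^k)$ over $l_i\le k<l_{i+1}$ by at most

$$\frac1{\nu T^2}\sum_{k=l_i}^{l_{i+1}-1}|x_1^k-\bar x^k|\le10^{-3},$$

where we used the Cauchy–Schwarz inequality.

The increasing sequence $z^k$ advances by between $1$ and $2$ in each of the $20$ blocks. It therefore crosses three consecutive plateaus of $\varphi$ completely, and it spends a whole block in each. So there are $i_1<i_2<i_3$ for which $(w_{i_1},w_{i_2},w_{i_3})$ is entrywise within $10^{-3}$ of $(1,2,1)$ or of $(2,1,2)$.

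The value $w_{i_2}$ then differs from the linear interpolation of the other two by at least $0.998$. But (18) bounds this difference by

$$\tfrac12(i_2-i_1)(i_3-i_2)\cdot9\cdot10^{-3}<\tfrac12.$$

This contradiction proves the claim.

At least $D/(42T)$ windows of the span are not bad. By (17),

$$\mathcal D\ge\frac{10^{-6}}{42}\,\nu^2DT^2=c\lambda T^2\ge cT.\qquad∎$$
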